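# The Price of Arrival Order in Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ bandit tasks whose mean rewards differ by at most a known $\epsilon$, and ask whether one algorithm can transfer knowledge optimally on every instance. This is known to be possible when all tasks remain available. We show that it fails by a polynomial factor once some tasks end before others begin. For any schedule of successive cohorts, we find the smallest coefficient of $\ln T$ achievable on each instance. We then determine, up to constants, how close a single algorithm can stay to this coefficient on all instances. For tasks arriving one at a time, the best factor is $\Theta(M^{3/4})$. It is $\Theta(M^{3/5})$ if the true dissimilarity is below a fixed fraction of $\epsilon$, and $O(\log M)$ if the order is random. The proofs rest on an exact equivalence with an online covering problem.

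## 1 Introduction

This paper concerns the effect of arrival order on transfer between bandit tasks. In the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem of Wang et al. (2021), $M$ players face the same arms and share their observations. The means of each arm differ between players by at most $\epsilon$.

Wang, Zhang and Chaudhuri (2022) let the set of active players change over time, so that one protocol covers both concurrent and sequential transfer. Their gap-dependent bound for Thompson sampling is the same for every schedule, which may suggest that order is immaterial.

Yet consider a clinic that treats patients one after another. Extra exploration with the current patient might settle a question for everyone who follows, or it might help nobody. The answer depends on patients not yet seen, and by the time they arrive, the current one has left. We therefore ask:

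> *When players leave for good, how close can one algorithm come to the best achievable regret on every instance?*

We call the optimal factor the **price of order**. Our contributions are as follows.

1. We show that the best asymptotic regret on a given instance is the value of a linear program that respects the order (Theorem 4.1).
2. We determine the price of order, up to constants, for every schedule of successive cohorts (Theorem 4.2). For sequential arrivals it is $\Theta(M^{3/4})$, whatever the number of arms.
3. We show that the polynomial price disappears under random order (Theorem 4.4).
4. Our main tool is an exact reduction to online covering. The optimal strategies explore far more than the current player needs, and they must (Remark 4.5).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $(x)_+=\max(x,0)$ and $L=\ln T$.

### 2.1 Problem Formulation

Fix $M,K\ge2$ and $\epsilon>0$. Arm $i\in[K]$ gives player $p\in[M]$ independent $\mathcal N(\mu_i^p,1)$ rewards; Remark B.1 treats Bernoulli rewards. Let $\mu_*^p=\max_i\mu_i^p$ and $\Delta_i^p=\mu_*^p-\mu_i^p$.

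**Instances.** Let $\Theta=\Theta_1$ be the set of $\mu\in\mathbb R^{M\times K}$ in which each player has a unique optimal arm and
$$|\mu_i^p-\mu_i^q|\le\epsilon\qquad\text{for all }i,p,q.$$
For $0<\rho<1$, let $\Theta_\rho\subset\Theta$ contain the instances in which all these differences are less than $\rho\epsilon$.

**Protocol.** A schedule partitions $[M]$ into nonempty cohorts $C_1,\dots,C_B$. Phase $b$ lasts $T$ rounds. In each of them, every player in $C_b$ pulls an arm and publishes the outcome. The case $B=1$ is concurrent and $B=M$ is sequential. Algorithms know $\epsilon$, $T$ and the schedule.

Let $b(p)$ be the phase of player $p$, and write $q\preceq p$ if $b(q)\le b(p)$. Let $N_b$ be the number of players arriving after phase $b$.

**Performance metric.** The collective regret is $\mathrm{Reg}_\mu(T)=\sum_{i,p}\Delta_i^p\,\mathbb E[n_i^p]$, where $n_i^p$ counts the pulls of $i$ by $p$. An algorithm $\mathcal A$ is *consistent* if $\mathrm{Reg}_\mu(T)=o(T^c)$ for all $c>0$ and all $\mu\in\Theta$. Put
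$$R_{\mathcal A}(\mu)=\limsup_{T\to\infty}\frac{\mathrm{Reg}_\mu(T)}{L},\qquad
\mathrm{Price}_\rho=\inf_{\mathcal A}\ \sup_{\mu\in\Theta_\rho}\ \frac{R_{\mathcal A}(\mu)}{\inf_{\mathcal A'}R_{\mathcal A'}(\mu)},$$
where both infima range over consistent algorithms. The comparator $\mathcal A'$ faces the same schedule and must also work on every instance.

### 2.2 Existing Results

**Subpar arms.** Let $\mathcal I_c=\{i:\max_p\Delta_i^p>c\}$. Wang et al. (2022) show that players can share the cost of exploring arms in $\mathcal I_{10\epsilon}$. For the other arms they prove $\mathbb E[n_i^p]=O(L/(\Delta_i^p)^2+M)$. Wang et al. (2021) show that, on Bernoulli instances of dissimilarity $\epsilon/2$ with means near $1/2$, this cost cannot be shared outside $\mathcal I_{\epsilon/4}$. For arms between the two thresholds, the bounds differ by a factor of up to $M$.

**Recurring players.** Saber, Ménard and Maillard (2020) study Bernoulli tasks with known pairwise dissimilarity bounds. When every player keeps returning, they give a linear-programming lower bound. They also give one algorithm that attains it on all nondegenerate instances.

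### 2.3 Benchmark: Plans and Planners

Data from player $q$ bear on player $p$ through the inequality $\mu_i^p\le\mu_i^q+\epsilon$. Accordingly, define the *margins*
$$a_i^{pp}=\Delta_i^p,\qquad a_i^{qp}=(\mu_*^p-\epsilon-\mu_i^q)_+\quad(q\ne p).$$
A *plan* for $\mu$ is a matrix $z\ge0$ that vanishes on optimal arms and satisfies
$$\sum_{q\preceq p}z_i^q\,(a_i^{qp})^2\ge2\qquad\text{whenever }\Delta_i^p>0.\tag{1}$$
Here $z_i^q$ stands for $z_i^qL$ pulls. The *cost* of $z$ is $\sum_{i,q}z_i^q\Delta_i^q$, and $V(\mu)$ is the least cost of a plan. This is the Gaussian form of the program of Saber et al., with later players removed from each constraint. It separates over arms, so $V=\sum_iV_i$.

A *planner* $\sigma$ on $D\subseteq\Theta$ assigns a plan $\sigma(\mu)$ to each $\mu\in D$, at cost $\mathrm{cost}_\sigma(\mu)$. The rows of $\sigma(\mu)$ for $C_b$ may depend only on the rows of $\mu$ for $C_1,\dots,C_b$. A planner thus sees means without noise, but cannot see the future.

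When an arm $i$ is fixed, we drop its index and write $x_p=\mu_i^p$, $u_p=\mu_*^p-\epsilon$, $\Delta_p$, $a_{qp}$ and $z_p$.

## 3 Algorithm

Algorithm 1 turns any planner on $\Theta$ into a bandit algorithm. Set $\zeta=L^{-1/8}$ and $\gamma=L^{-1/16}$. Steps 1 and 2 take $O(KL^2)$ rounds, so they fit in a phase for large $T$.

**Algorithm 1: FollowPlan$(\sigma)$, for each player $p$ of the current cohort.**

1. *Estimate.* Pull each arm $\lceil\sqrt L\rceil$ times. Round the sample means down to multiples of $1/L$ to obtain $\tilde\mu^p$, and set $\nu^p=\frac{\epsilon}{\epsilon+2\zeta}\tilde\mu^p$. If $(\nu^q)_{q\preceq p}$ does not extend to an element of $\Theta$, go to Step 4. Otherwise let $j_p$ be the best arm of $\nu^p$, and let $z^p$ be the row prescribed by $\sigma$.
2. *Explore.* Pull each arm $i$ a further $m_i^p=\lceil(1+2\gamma)^2L\min(z_i^p,L)\rceil$ times, and let $\hat\mu_i^p$ be the mean of these new rewards. Pull $j_p$ another $\lceil L^2\rceil$ times, and let $\hat y^p$ be their mean minus $\sqrt{2/L}$. Play $j_p$ until the whole cohort has finished this step.
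3. *Verify.* Play $j_p$ for the rest of the phase if, for all $i\ne j_p$,
$$Z_i^p:=\sum_{q\preceq p:\ m_i^q>0}m_i^q\big(\hat y^p-\epsilon\mathbb 1\{q\ne p\}-\hat\mu_i^q\big)_+^2\ \ge\ 2(1+\gamma)^2L.$$
4. *Fall back.* Otherwise run single-task UCB from scratch.

Our planner has a parameter $\alpha$. We take $\alpha=1$ when $\rho=1$, and $\alpha=2$ when $\rho<1$. For $B\ge2$, define
$$\Gamma_\alpha=\max_{1\le J<B}\ \min\left\{\Big(\sum_{b\le J}N_b^{2/\alpha}\Big)^{\frac{\alpha}{\alpha+2}},\ \Big(\sum_{b\le J}N_b^{-1/\alpha}\Big)^{-\alpha}\right\}.\tag{2}$$
For $b<B$, put $t_b=(\Gamma_\alpha/N_b)^{1/\alpha}$ and $\bar t_b=\min(t_b,1)$. The *resolution* of phase $b\le B$ is $\eta_b=\bar t_{\max(b-1,1)}/8$. Note that $\eta_1\le\dots\le\eta_B\le1/8$.

The planner treats each arm separately and ignores players with $\Delta_p=0$. It maintains a level $h$ such that past exploration already suffices for any player with $u_p\ge h$.

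**Algorithm 2: Ladder$(\alpha)$, for one arm.** Start with $h=\infty$ and $z=0$. In each phase $b$:

1. *Invest.* Let $s\in C_b$ minimize $x_s+2\eta_b\Delta_s$. If the minimum exists and is less than $h$, add $2/(\eta_b\Delta_s)^2$ to $z_s$ and set $h=x_s+\eta_b\Delta_s$.
2. *Complete.* If $b=1$, add an optimal plan for $C_1$ alone. If $b\ge2$, add $2/\Delta_p^2$ to $z_p$ for every $p\in C_b$ with $u_p<h$.

An investor explores $\eta_b^{-2}$ times more than it would alone. It does so only when this lowers $h$ appreciably.

## 4 Main Results

**Theorem 4.1 (Exact complexity).** Fix a schedule and $\mu\in\Theta$. Every consistent algorithm has $\liminf_T\mathrm{Reg}_\mu(T)/L\ge V(\mu)$, and some consistent algorithm has $R_{\mathcal A}(\mu)=V(\mu)$. Moreover,
$$\mathrm{Price}_1=\inf_{\sigma}\ \sup_{\mu\in\Theta}\frac{\mathrm{cost}_\sigma(\mu)}{V(\mu)},$$
where $\sigma$ ranges over planners on $\Theta$. In particular, the price is $1$ when $B=1$.

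**Theorem 4.2 (Price of order).** There is an absolute constant $C$ such that, for all $K\ge2$, $\epsilon>0$, $0<\rho<1$ and every schedule with $B\ge2$,
$$\frac{\Gamma_1}{20}\le\mathrm{Price}_1\le C\,\Gamma_1,\qquad
\frac{\rho^2\,\Gamma_2}{80}\le\mathrm{Price}_\rho\le\frac{C\,\Gamma_2}{1-\rho}.$$
The upper bounds are achieved by FollowPlan with Ladder$(1)$ and Ladder$(2)$, respectively. The latter does not use the value of $\rho$.

**Corollary 4.3.** The price has the following order. No schedule with the same number of cohorts has a price of larger order.

| Schedule | $\rho=1$ | fixed $\rho<1$ |
|---|---|---|
| Concurrent | $1$ | $1$ |
| Two equal cohorts | $M^{2/3}$ | $M^{1/2}$ |
| $B\ge2$ equal cohorts | $\min\{B^{1/3}M^{2/3},M^{3/4}\}$ | $\min\{\sqrt{BM},M^{3/5}\}$ |
| Sequential | $M^{3/4}$ | $M^{3/5}$ |

**Theorem 4.4 (Random order).** Let $B=M$, and let $\mu^\pi$ be $\mu$ with its rows in uniformly random order. There are an absolute constant $C$ and a consistent algorithm such that, for all $\mu\in\Theta$,
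$$\limsup_{T\to\infty}\frac{\mathbb E_\pi\,\mathrm{Reg}_{\mu^\pi}(T)}{L}\le C\ln M\cdot\mathbb E_\pi V(\mu^\pi).$$

**Comparison with subpar-arm bounds.** In our hard instances, every suboptimal arm lies in $\mathcal I_{\epsilon/4}\setminus\mathcal I_{10\epsilon}$. So under sequential arrival, the discrepancy described in Section 2.2 cannot be removed. Any instance-wise lower bound for consistent algorithms and any guarantee for one algorithm differ somewhere by $\Omega(M^{3/5})$, even at dissimilarity below $\epsilon/2$.

**Remark 4.5 (Comparison with baselines).** Learning without transfer, $z_i^p=2/(\Delta_i^p)^2$, costs at most $MV$. Consider any consistent algorithm with $\limsup_T\mathbb E[n_i^p]/L\le c/(\Delta_i^p)^2$ for $i\notin\mathcal I_{10\epsilon}$, where $c$ is a constant. This is the form of the guarantee of Wang et al. (2022). Such an algorithm also has worst-case ratio $\Omega(M)$; see Appendix C.

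## 5 Proof Ingredients

Two lemmas, proved in Appendix B, remove the noise from the problem.

**Lemma 5.1.** Let $\mathcal A$ be consistent.

(a) Every finite limit point of $(\mathbb E_\mu[n_i^p]\,\mathbb 1\{\Delta_i^p>0\}/L)_{i,p}$ is a plan for $\mu$.

(b) If $R_{\mathcal A}$ is finite on $D$, some planner on $D$ has $\mathrm{cost}_\sigma\le R_{\mathcal A}$.

**Lemma 5.2.** Let $\sigma$ be a locally bounded planner on $\Theta$. Fix $\mu\in\Theta$ and let $G=\{\|\tilde\mu-\mu\|_\infty\le\zeta\}$. For large $T$, on $G$ we have $\nu\in\Theta$ and $\|\nu-\mu\|_\infty=O(\zeta)$. Algorithm 1 is consistent, and
$$\mathrm{Reg}_\mu(T)\le L\,\mathbb E[\mathrm{cost}_\sigma(\nu)\mathbb 1_G]+o(L).$$

No continuity of $\sigma$ is needed. This matters because Ladder is discontinuous.

**Where the exponent comes from.** Take $\epsilon=1$. An early player can locate its mean to precision $g$ at cost $g^{-2}$. Doing so may spare $M$ later players a cost of $1/g$ each. However, there can be $1/g$ early candidates, each making its predecessors useless. Investing in all of them risks a ratio of $g^{-3}$, and skipping one risks a ratio of $Mg$. The two balance at $M^{3/4}$. The next lemma makes this precise for any schedule.

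**Lemma 5.3.** For every planner on $\Theta_\rho$, some $\mu\in\Theta_\rho$ has
$$\mathrm{cost}_\sigma(\mu)\ge\tfrac15(\rho/4)^\alpha\,\Gamma_\alpha V(\mu).$$

*Proof.* Scaling the means and $\epsilon$ together preserves cost ratios, so let $\epsilon=1$. A player of *type* $(y,x)$ has mean $y$ on arm 1 and mean $x<y$ on every other arm. Averaging a plan over arms $2,\dots,K$ preserves (1) and the cost, so we may take $K=2$.

Write $\Gamma=\Gamma_\alpha$. The two quantities inside the minimum in (2) equal
$$\Gamma\Big(\Gamma^{-1}\sum_{b\le J}t_b^{-2}\Big)^{\frac\alpha{\alpha+2}}\qquad\text{and}\qquad\Gamma\Big(\sum_{b\le J}t_b\Big)^{-\alpha}.\tag{3}$$
A maximizing $J$ therefore satisfies $\sum_{b\le J}t_b^{-2}\ge\Gamma$ and $\sum_{b\le J}t_b\le1$. For $b\le J$, set $g_b=\rho t_b/4$ and $\xi_b=-(g_1+\dots+g_b)\ge-\rho/4$, with $\xi_0=0$.

*The instances.* In $\mu^{(0)}$, cohort $b$ consists of *helpers* of type $(1+\rho/2,\ \xi_{\min(b,J)})$. Their gaps lie in $(1,2]$.

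For $j\in[J]$, the instance $\mu^{(j)}$ agrees with $\mu^{(0)}$ through phase $j$. Its remaining $N_j$ players are *followers* of type
$$(1+\xi_{j-1},\ 1+\xi_{j-1}-d_j),\qquad d_j=g_j^{2-\alpha}\le1.$$
The means of arm 1 span at most $3\rho/4$. Those of arm 2 span at most $1$ if $\alpha=1$, and at most $\rho/4$ if $\alpha=2$. Hence all these instances lie in $\Theta_\rho$.

*The benchmark.* Every margin between helpers is at least $\rho/2$. Giving $z=8/\rho^2$ to one player of $C_1$ thus satisfies all helpers, and $V(\mu^{(0)})\le16/\rho^2$.

A follower in $\mu^{(j)}$ receives margin $g_j$ from members of $C_j$, and margin zero from all other players. Giving an additional $2/g_j^2$ to one member of $C_j$ shows that
$$V(\mu^{(j)})\le16/\rho^2+4/g_j^2\le5/g_j^2.$$

*The planner.* Let $m_j$ be the total of $\sigma(\mu^{(0)})$ over $C_j$. If $m_j\ge g_j^{-2}$ for all $j\le J$, then
$$\mathrm{cost}_\sigma(\mu^{(0)})\ge\sum_{j\le J}g_j^{-2}\ge16\Gamma/\rho^2\ge\Gamma\,V(\mu^{(0)}).$$
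Otherwise $m_jg_j^2<1$ for some $j$. The planner makes the same choices on $\mu^{(j)}$ through phase $j$. By (1), each follower then needs $z_pd_j^2\ge1$, which costs at least $1/d_j$. The ratio on $\mu^{(j)}$ is at least
$$\frac{N_jg_j^2}{5d_j}=\frac{N_jg_j^\alpha}{5}=\frac{(\rho/4)^\alpha\,\Gamma}{5}.\qquad\square$$

The upper bounds must handle arbitrary gaps and players with different optimal arms. They are proved in Appendices C and D.

**Lemma 5.4.** Ladder$(\alpha)$ is a locally bounded planner on $\Theta$. On $\Theta_\rho$ its cost is $O(\kappa\Gamma_\alpha V)$, where $\kappa=2$ for $\alpha=1$ and $\kappa=8/(1-\rho)$ for $\alpha=2$.

**Lemma 5.5.** For $B=M$, some locally bounded planner has $\mathbb E_\pi\mathrm{cost}_\sigma(\mu^\pi)=O(\ln M)\,\mathbb E_\pi V(\mu^\pi)$ for all $\mu\in\Theta$.

The implied constants in both lemmas are absolute.

## 6 Related Work

Asymptotic instance optimality originates with Lai and Robbins (1985) and Graves and Lai (1997), whose change of measure we use in Lemma 5.1. It has been achieved for structured bandits (Combes et al., 2017), linear bandits with i.i.d. contexts (Hao et al., 2020), and general decision problems (Dong and Ma, 2023; Wagenmaker and Foster, 2023). The closest work is Saber et al. (2020), and our case $B=1$ is essentially theirs. In all these settings, an informative action remains available or recurs. The estimate, explore and fall-back design of Algorithm 1 follows Lattimore and Szepesvári (2017) and Dong and Ma (2023).

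Azar et al. (2013) and Rahul and Katewa (2024) give regret upper bounds for sequential transfer under other similarity assumptions. Xu et al. (2024) show that low regret in one task conflicts with choosing a good fixed policy for the next. In our setting every player keeps learning, and the obstacle is not knowing whether extra exploration will be useful.

Our planning problem resembles online covering (Buchbinder and Naor, 2009) and capital investment (Azar et al., 1999), except that each variable can be raised only during its own phase. Appendix D uses the standard devices of doubling a budget and counting records. For the benefit of random order in related online problems, see Meyerson (2001).

## 7 Conclusion

Instance-optimal transfer is possible for concurrent players and impossible for successive ones, and we have determined the loss for every schedule of cohorts. The results are asymptotic in $T$, with lower-order terms that depend on the instance. We do not know whether the factor $\ln M$ in Theorem 4.4 is needed. Finite-time versions and overlapping cohorts also remain open.

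---

**Outline of the appendix.** Appendix A collects basic facts. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.4, respectively.

## A Basic Facts

**Fact A.1.** For $\mu\in\Theta$:

1. $|\Delta_i^p-\Delta_i^q|\le2\epsilon$ and $a_i^{qp}\le\min(\Delta_i^p,\Delta_i^q)$.
2. $V_i(\mu)\ge2/\Delta_i^p$ whenever $\Delta_i^p>0$.
3. $V$ is upper semicontinuous on $\Theta$.

*Proof.* Item 1 follows from $|\mu_*^p-\mu_*^q|\le\epsilon$ and $|\mu_i^p-\mu_i^q|\le\epsilon$. It gives $(a_i^{qp})^2\le\Delta_i^p\Delta_i^q$, and substituting this into (1) proves item 2.

For item 3, optimal arms are locally constant and margins are continuous. So if $z$ is a plan for $\mu$ and $\delta>0$, then $(1+\delta)z$ is a plan for all sufficiently close instances. $\square$

## B The Reduction

### B.1 Proof of Lemma 5.1

Fix $p,i$ with $\Delta_i^p>0$ and a small $s>0$. Define $\lambda$ by changing only arm $i$:
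$$\lambda_i^p=\mu_*^p+s,\qquad\lambda_i^q=\max(\mu_i^q,\ \mu_*^p+s-\epsilon)\quad(q\ne p).$$
Taking a maximum with a constant does not increase distances, and each $\lambda_i^q$ is within $\epsilon$ of $\lambda_i^p$. Ties for an optimal arm occur for only finitely many $s$. Hence $\lambda\in\Theta$ for small $s$.

We have $0\le\lambda_i^q-\mu_i^q\le a_i^{qp}+s$. Suppose $i$ is optimal for $q$, and let $j\ne i$ be optimal for $p$. Then $\mu_*^p-\epsilon\le\mu_j^q<\mu_i^q$, so $\lambda_i^q=\mu_i^q$ for small $s$.

Let $\mathrm{KL}$ be the divergence between the laws, under $\mu$ and $\lambda$, of the history through phase $b(p)$. By the chain rule,
$$\mathrm{KL}\le\frac12\sum_{q\preceq p:\ \Delta_i^q>0}\mathbb E_\mu[n_i^q]\,(a_i^{qp}+s)^2.$$
The event $E=\{n_i^p\ge T/2\}$ is determined by this history. The Bretagnolle–Huber inequality states that $\mathbb P_\mu(E)+\mathbb P_\lambda(E^c)\ge\frac12e^{-\mathrm{KL}}$. Therefore
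$$\mathrm{Reg}_\mu(T)+\mathrm{Reg}_\lambda(T)\ge\tfrac T4\min(\Delta_i^p,s)\,e^{-\mathrm{KL}}.$$
Consistency forces $\liminf\mathrm{KL}/L\ge1$. Passing to a limit point and letting $s\to0$ gives (1), which proves (a).

For (b), fix one free ultrafilter on the horizons. For each $\mu\in D$, let $\sigma(\mu)$ be the limit along it of the bounded sequence in (a). This is a limit point, so it is a plan, and its cost is at most $R_{\mathcal A}(\mu)$. The law of the first $b$ phases depends only on the means of the first $b$ cohorts. Hence $\sigma$ is a planner. $\square$

### B.2 Proof of Lemma 5.2

Constants here may depend on $\mu,\sigma,\epsilon,M,K$, and $T$ is large. Draw the rewards for Steps 1, 2 and 4 in advance, independently of each other. The counts $m_i^q$ depend only on the Step 1 rewards; they are zero for players who skip Step 2. Since $\nu$ takes countably many values, no measurability assumption on $\sigma$ is needed.

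**Estimation and exploration.** Step 1 costs $O(\sqrt L)$, and $\mathbb P(G^c)\le2MK\exp(-L^{1/4}/8)$.

On $G$, the rows of $\tilde\mu$ differ by at most $\epsilon+2\zeta$, so the rows of $\nu$ differ by at most $\epsilon$. Also $\|\nu-\mu\|_\infty=O(\zeta)$. Hence $\nu\in\Theta$, every $j_p$ is optimal under $\mu$, and $\sigma(\nu)=O(1)$.

Step 2 therefore costs $L\,\mathrm{cost}_\sigma(\nu)+o(L)$, uniformly on $G$. Its contribution from $G^c$ is $O(L^2)\,\mathbb P(G^c)=o(1)$.

**Wrong commitments.** Condition on all Step 1 rewards, and let
$$X_i=\sum_{q:\ m_i^q>0}m_i^q(\hat\mu_i^q-\mu_i^q)^2.$$
This is a sum of at most $M$ squares of independent 1-sub-Gaussian variables. Such a variable $Y$ satisfies $\mathbb Ee^{\theta Y^2/2}\le(1-\theta)^{-1/2}$ for $0\le\theta<1$. Taking $\theta=1/(1+\gamma)$ gives
$$\mathbb P\big(X_i\ge2(1+\gamma)^2L\big)\le(1+1/\gamma)^{M/2}e^{-(1+\gamma)L}\le1/T.$$

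Suppose the optimal arm of $p$ is $i\ne j_p$. Except with probability $1/T$, we have $\hat y^p\le\mu_{j_p}^p<\mu_i^p$. In that case $\hat y^p-\epsilon\le\mu_i^q$ for all $q$, and so $Z_i^p\le X_i$. Each player thus commits wrongly with probability at most $2/T$, which costs $O(1)$ in total.

**Fallback.** With probability tending to one, $G$ holds, all $|\hat y^p-\mu_*^p|\le\zeta$, and all $X_i\le\zeta^2L$. The last claim follows from $\mathbb EX_i\le M$.

On this event, each positive part in $Z_i^p$ differs from $a_i^{qp}(\nu)$ by at most $O(\zeta)+|\hat\mu_i^q-\mu_i^q|$. Also $\sum_qm_i^q=O(L)$. The Euclidean triangle inequality and (1) for $\nu$ give
$$\sqrt{Z_i^p}\ge(1+2\gamma)\sqrt{2L}-O(\zeta\sqrt L)\ge(1+\gamma)\sqrt{2L},$$
because $\zeta=o(\gamma)$. So Step 4 is reached with probability $o(1)$.

On 1-sub-Gaussian rewards, UCB has regret at most $\sum_{i:\Delta_i>0}(3\Delta_i+16L/\Delta_i)$ (Lattimore and Szepesvári, 2020, Theorem 7.1). Step 4 therefore contributes $o(L)$. Summing the contributions proves the bound. The total is $O(L)$, so the algorithm is consistent. $\square$

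### B.3 Proof of Theorem 4.1

For the lower bound, take a subsequence that attains a finite lower limit and along which the normalized pull counts converge. Then apply Lemma 5.1(a).

For attainability, let $z^*$ be an optimal plan for $\mu$. Given $\nu\in\Theta$, set $\sigma(\nu)$ to zero on the optimal arms of $\nu$. Elsewhere, set
$$\sigma(\nu)_i^p=z_i^{*p}+\frac{\big(2-\sum_{q\preceq p}z_i^{*q}\,a_i^{qp}(\nu)^2\big)_+}{\Delta_i^p(\nu)^2}.$$
The entries set to zero have zero margins by Fact A.1(1), so $\sigma(\nu)$ is a plan. Thus $\sigma$ is a continuous planner with $\sigma(\mu)=z^*$, and Lemma 5.2 gives the rate $V(\mu)$.

Finally, an algorithm with $R_{\mathcal A}\le cV$ yields a planner with $\mathrm{cost}_\sigma\le cV$, by Lemma 5.1(b). Conversely, such a planner is locally bounded by Fact A.1(3). Lemma 5.2 and the same fact then give an algorithm with $R_{\mathcal A}\le cV$. When $B=1$, any choice of optimal plans is a planner. $\square$

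**Remark B.1 (Bernoulli rewards).** Suppose rewards are Bernoulli with means in $(1/4,3/4)$, and $\epsilon\le1/4$. Lemma 5.2 uses only sub-Gaussianity, so it still holds. Since $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$ in this range, Lemma 5.1 holds with the pull counts and $R_{\mathcal A}$ multiplied by $32/3$. The means in Lemma 5.3 span at most $7\epsilon/4$, so they can be translated into this range. Hence Theorems 4.2 and 4.4 remain true with other absolute constants.

## C Proof of Theorem 4.2

### C.1 An Auxiliary Lemma

Write $\Gamma=\Gamma_\alpha$. Taking $J=1$ in (2) gives $\Gamma\ge N_1^{2/(\alpha+2)}\ge1$. Consequently,
$$\bar t_b^{-2}\le\bar t_1^{-2}\le\Gamma\qquad\text{for all }b<B.\tag{4}$$

**Lemma C.1.** For every $S\subseteq[B-1]$,
$$\sum_{b\in S}\bar t_b^{-2}\le2\Gamma\Big(1+\sum_{b\in S}\bar t_b\Big).$$

*Proof.* By (2) and (3), any $J$ with $\sum_{b\le J}t_b<1$ has $\sum_{b\le J}\bar t_b^{-2}=\sum_{b\le J}t_b^{-2}\le\Gamma$. If this applies to $J=B-1$, we are done.

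Otherwise, let $J$ be the first index with $\sum_{b\le J}t_b\ge1$. Then $\sum_{b\le J}\bar t_b\ge1$, and (4) gives $\sum_{b\le J}\bar t_b^{-2}\le2\Gamma$. For $b>J$, monotonicity yields
$$\bar t_b^{-3}\le\bar t_b^{-3}\sum_{c\le J}\bar t_c\le\sum_{c\le J}\bar t_c^{-2}\le2\Gamma.$$
So the indices up to $J$ contribute at most $2\Gamma$, and each later index contributes at most $2\Gamma\bar t_b$. $\square$

### C.2 Proof of Lemma 5.4

Fix an arm, an optimal plan $z^*$ for it, and its cost $v=V_i(\mu)$. Players with zero gap have zero margins and can be ignored.

**Feasibility.** The Complete step satisfies (1) for $C_1$ and for every later player with $u_p<h$. For any other player $p$, the latest investor $s\preceq p$ has
$$a_{sp}\ge u_p-x_s\ge h-x_s=\eta_{b(s)}\Delta_s,$$
and this also holds if $s=p$. Hence $z_sa_{sp}^2\ge2$.

The rule uses no future means. It is locally bounded because $z_p\le2/(\eta_1\Delta_p)^2+2/\Delta_p^2+v/\Delta_p$.

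**Invariant.** The level $h$ never increases. From the end of the Invest step of phase $b(q)$ onward,
$$h\le x_q+2\eta_{b(q)}\Delta_q.\tag{5}$$
We split the cost into three parts.

**Completion.** The restriction of $z^*$ to $C_1$ is a plan for $C_1$, so the first Complete step costs at most $v$.

Consider a later player $p$ with $u_p<h$. By (5), $a_{qp}\le2\eta_{b(q)}\Delta_q$ for all $q\preceq p$ with $q\ne p$. We claim that
$$a_{qp}^2\le\kappa\,\eta_{b(q)}^\alpha\,\Delta_q\Delta_p.\tag{6}$$
For $\alpha=1$, this follows from $a_{qp}\le\Delta_p$. For $\alpha=2$, suppose $a_{qp}>0$. Then
$$\Delta_p=a_{qp}+\epsilon+x_q-x_p>(1-\rho)\epsilon.$$
Hence $\Delta_q\le\Delta_p+2\rho\epsilon\le2\Delta_p/(1-\rho)$, and (6) follows from $a_{qp}^2\le4\eta_{b(q)}^2\Delta_q^2$.

Substituting (6) into (1) for $z^*$ and dividing by $\Delta_p$ gives
$$\frac2{\Delta_p}\le z_p^*\Delta_p+\kappa\sum_{q\preceq p}\eta_{b(q)}^\alpha\,z_q^*\Delta_q.$$
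Now sum over all such $p$. A player $q\in C_b$ appears in at most $N_{\max(b-1,1)}$ of the sums, and $\eta_b^\alpha N_{\max(b-1,1)}\le\Gamma$. All Complete steps together thus cost at most $(2+\kappa\Gamma)v$.

**Investors with $\Delta_s\le\epsilon/4$.** We show that these players must pay for themselves in every plan. Let $q\preceq s$ with $q\ne s$. Then $x_q+2\eta_{b(q)}\Delta_q>x_s$. For $q$ in the same cohort, this follows from the choice of $s$. For earlier $q$, it follows from (5) and the condition for investing.

Since $\Delta_q\le9\epsilon/4$ and $\eta_{b(q)}\le1/8$,
$$x_q>x_s-\tfrac9{16}\epsilon>x_s+\Delta_s-\epsilon=u_s.$$
Thus $a_{qs}=0$, and (1) forces $z_s^*\Delta_s\ge2/\Delta_s$. The investment by $s$ costs $\eta_{b(s)}^{-2}\cdot2/\Delta_s$. By (4), these investments total at most $\eta_1^{-2}v\le64\Gamma v$.

**Investors with $\Delta_s>\epsilon/4$.** We show that there is room for only a few of these. Let $S$ be the set of their phases, and let $f$ be the first investor of either kind. The level set by any later investor $s$ satisfies
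$$x_s+\eta_{b(s)}\Delta_s\ge x_f-\epsilon+\eta_{b(f)}(\Delta_f-2\epsilon)\ge x_f+\eta_{b(f)}\Delta_f-\tfrac54\epsilon.$$
So after the first investment, $h$ falls by at most $5\epsilon/4$ in total.

Each later investment in a phase $b\in S$ lowers $h$ by more than $\eta_b\Delta_s>\eta_b\epsilon/4$. Hence $\sum_{b\in S}\eta_b\le5+\frac18$, which gives $\sum_{b\in S\setminus\{1\}}\bar t_{b-1}\le41$. By Fact A.1(2), (4) and Lemma C.1, these investments cost at most
$$v\sum_{b\in S}\eta_b^{-2}\le64\,(\Gamma+2\Gamma\cdot42)\,v.$$
Adding the three parts and summing over arms proves the lemma. $\square$

### C.3 Concluding the Proofs

**Theorem 4.2.** By Theorem 4.1, the denominator in the price is $V(\mu)$. The lower bounds follow from Lemma 5.1(b) with $D=\Theta_\rho$ and Lemma 5.3. The upper bounds follow from Lemmas 5.2 and 5.4, since $\Theta_\rho$ is open in $\Theta$ and $V$ is upper semicontinuous. $\square$

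**Corollary 4.3.** Since $N_b\le M$, the minimum in (2) is at most
$$\min\{J^{\alpha/(\alpha+2)}M^{2/(\alpha+2)},\ M/J^\alpha\}.$$
The two expressions cross at $J=M^{1/(\alpha+3)}$. Hence
$$\Gamma_\alpha\le\min\{B^{\alpha/(\alpha+2)}M^{2/(\alpha+2)},\ M^{3/(\alpha+3)}\}.$$
For equal cohorts, take $J=\lfloor\min(B/2,M^{1/(\alpha+3)})\rfloor$. Then $N_b\ge M/2$ for all $b\le J$, so this bound is attained up to an absolute constant. $\square$

**Remark 4.5.** The bound $MV$ follows from Fact A.1(2). For the second claim, rescale to $\epsilon=1$ and let $g=\min(1/4,c^{-1/2})$. Give one player in $C_1$ the type $(3/2,-g)$, and give all others the type $(1,1-g)$.

Setting $z=2/g^2$ for the first player is a plan, so $V_i\le4/g^2$ for each suboptimal arm. In the plan that Lemma 5.1 extracts from the algorithm, this player has $z\le c\le g^{-2}$. The other players have zero margins among themselves, so each pays at least $1/g$. The ratio is at least $(M-1)g/4$. $\square$

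## D Proof of Theorem 4.4

### D.1 Proof of Lemma 5.5

Fix an arm that is suboptimal for some player. Players with zero gap receive $z_p=0$ and do nothing. For the others, put
$$w_p=2/\Delta_p,\qquad h_p(W)=x_p+\sqrt{2\Delta_p/W}.$$
Setting $z_q=W/\Delta_q$ costs $W$ and satisfies every later player $p$ with $u_p\ge h_q(W)$.

**The planner.** Let $\ell=1+\ln M$, and let $S$ be the total that players have paid for themselves so far. Before each arrival, the *budget* $W$ is the least integer power of two with $W\ge S/\ell$, or zero if $S=0$. A *stage* is a maximal run of arrivals with the same budget, and each stage starts with $h=\infty$. When $p$ arrives:

1. If $u_p<h$, player $p$ pays for itself: add $2/\Delta_p^2$ to $z_p$ and add $w_p$ to $S$.
2. If $W>0$ and $h_p(W)<h$, player $p$ invests: add $W/\Delta_p$ to $z_p$ and set $h=h_p(W)$.

This is a planner. It is locally bounded because $W\le2Mw_{\max}$, where $w_{\max}=\max_pw_p$.

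**Bounding the benchmark.** Let $v=\mathbb E_\pi V_i(\mu^\pi)$ and $W_0=48v$. Fact A.1(2) gives $w_{\max}\le v$. Define
$$H_p=\{q\ne p:\ \Delta_q>0,\ h_q(W_0)\le u_p\},\qquad F=\sum_p\frac{w_p}{1+|H_p|}.$$
We claim that $F\le W_0$.

Let $E_p$ be the event that $p$ precedes all of $H_p$, and put $U=\sum_pw_p\mathbb 1_{E_p}$, so that $\mathbb EU=F$. On $E_p$, every earlier $q$ has $a_{qp}^2\le2\Delta_q/W_0$. If moreover $V_i(\mu^\pi)\le W_0/2$, earlier players contribute at most $1$ to (1) in an optimal plan, so $p$ pays at least $w_p/2$. Thus
$$V_i(\mu^\pi)\ge\tfrac12\min(W_0,U).\tag{7}$$

For $p\ne p'$, the event $E_p\cap E_{p'}$ requires $p$ or $p'$ to come first in $\{p,p'\}\cup H_p\cup H_{p'}$. Player $p$ comes first with probability at most $\mathbb P(E_p)$. Given this, $E_{p'}$ has probability zero if $p\in H_{p'}$, and probability $\mathbb P(E_{p'})$ otherwise. By symmetry, $\mathbb P(E_p\cap E_{p'})\le2\,\mathbb P(E_p)\mathbb P(E_{p'})$. It follows that
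$$\mathbb EU^2\le w_{\max}F+2F^2.$$

Suppose $F>W_0$. Then $\mathbb EU^2\le3F^2$, and the Paley–Zygmund inequality gives $\mathbb P(U>F/2)\ge F^2/(4\,\mathbb EU^2)\ge1/12$. By (7), $v>W_0/48=v$, a contradiction. This proves the claim.

**Own payments.** Stages with $W<W_0$ contribute at most $\ell W_0+w_{\max}$ to $S$, because $S<\ell W_0$ before each such payment.

For the other stages, let $Y_p(t)=0$ if $p$ is among the first $t$ arrivals. Otherwise let $Y_p(t)=1/(1+r)$, where $r$ members of $H_p$ have yet to arrive. Suppose $k$ players remain, including $p$. If $r\ge1$, the expected increment of $Y_p$ is
$$-\frac1{k(1+r)}+\frac rk\Big(\frac1r-\frac1{1+r}\Big)=0.$$
If $r=0$, it is negative. So $Y_p$ is a supermartingale.

Fix a power of two $W\ge W_0$. Let the stopping time $\tau$ be the number of arrivals before the stage with budget $W$, with $\tau=M$ if there is no such stage. Since $h_q(W)\le h_q(W_0)$, player $p$ pays for itself in this stage only if it precedes every member of $H_p$ remaining at time $\tau$. By optional stopping, the expected payments in the stage are at most
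$$\sum_pw_p\,\mathbb EY_p(\tau)\le F\le W_0.$$
All budgets are less than $MW_0$, so at most $1+\log_2M$ such values of $W$ are possible. The final value of $S$ therefore satisfies
$$\mathbb ES\le(\ell+2+\log_2M)\,W_0.$$

**Investments.** Given the history at the start of a stage, the remaining order is uniform. The $k$-th subsequent arrival invests in this stage only if its $h_p(W)$ is strictly smallest among these $k$ arrivals. This has probability at most $1/k$. The conditional expected investment in the stage is thus at most $\ell W$.

The positive budgets used are distinct powers of two below $2S/\ell$, so they sum to at most $4S/\ell$. Investments therefore cost at most $4\,\mathbb ES$ in expectation. The total expected cost is at most $5\,\mathbb ES=O(v\ln M)$. Summing over arms completes the proof. $\square$

### D.2 Concluding the Proof

Run Algorithm 1 with this planner. The pair $(\nu,\mathbb 1_G)$ under $\mu^\pi$ has the same law as $(\nu^\pi,\mathbb 1_G)$ under $\mu$. Averaging Lemma 5.2 over the finitely many orders and applying Lemma 5.5 to $\nu$ gives
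$$\frac{\mathbb E_\pi\,\mathrm{Reg}_{\mu^\pi}(T)}L\le C\ln M\cdot\mathbb E\big[\mathbb 1_G\,\mathbb E_\pi V(\nu^\pi)\big]+o(1).$$
On $G$, $\nu$ converges to $\mu$ uniformly. The theorem now follows from Fact A.1(3). $\square$
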